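# Denoising Undoes Calibration: Lower Bounds for Calibrate-then-Denoise Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal Bayesian optimization schemes such as CBO and LOCBO calibrate the Gaussian process (GP) likelihood of the next noisy observation, and then "denoise" it into a posterior on the objective. We determine how much misspecification this architecture can correct when the GP has fixed hyperparameters and positive noise variance. For symmetric likelihoods of bounded variance, the total variation between the calibrated and uncalibrated posteriors, summed over the queries, is at most a constant times the maximum information gain. We then use a Matérn-$\nu$ model in dimension $d$ on an objective drawn from a rougher Matérn-$\nu_0$ prior, with correctly specified Gaussian noise and adaptive queries of bounded conditional density. To cover the objective in a constant fraction of $T$ rounds, the likelihood must be inflated to width $T^{(2\nu-\nu_0)/(2\nu+d)-o(1)}$. With any other denoising Markov kernel that leaves the uncalibrated model unchanged, it must move a Kullback–Leibler divergence of $T^{2(\nu-\nu_0)/(2\nu+d)-o(1)}$ away from the GP likelihood. Both exponents are optimal. In this setting LOCBO's posterior misses the objective in all but a vanishing fraction of rounds, and so does the posterior obtained by denoising the true law of the observation. Under a skewed median-zero noise, LOCBO's posterior fails for every query rule, and its utility certificate cannot hold with any constant.

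## I. Introduction

### A. Motivation

Bayesian optimization (BO) selects its queries using a posterior distribution on an unknown objective $f$. When the underlying Gaussian process (GP) is misspecified, this posterior may be confidently wrong. Conformal prediction (CP) is a natural remedy, but it calibrates predictions of the noisy observation $y$, whereas the optimizer needs predictions of $f(\mathbf x)$.

CBO [1] and LOCBO [2] bridge this gap in two steps. They calibrate the likelihood of $y$, and then convert it into a posterior on $f(\mathbf x)$ by *denoising*. LOCBO's guarantees are intended to hold regardless of prior misspecification. However, its coverage results concern the prediction set formed before denoising, while its queries are chosen using the posterior formed afterwards.

This paper asks whether coverage can be extended to that posterior, possibly with a better calibrator or a better denoiser.

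### B. State of the Art

Online CP [3] was applied to BO in [4], without a denoising step. LOCBO combines the denoiser of [1] with the localized calibrator of [5]. Recent lower bounds for online CP [6], [7] concern the observed response. Other approaches to robust BO act directly on the posterior, by enlarging confidence sets [8] or by tempering [9]. We know of no earlier analysis of how much calibration survives denoising.

Two lines of work are closest to ours. The first shows that an interval covering the conditional median under *all* distributions must also cover the response, for nonatomic covariates [10]. That result does not say what happens on a particular regular problem. The second shows that oversmoothed Gaussian priors can have vanishing coverage [11], [12]; see also [13] for estimation rates under a misspecified smoothness. These works treat uncalibrated posteriors with non-adaptive data. Our examples allow adaptive queries and an arbitrary calibrator, including one that knows $f$.

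### C. Main Contributions

- We bound the cumulative effect of calibration at the queried points by the information gain, for any data and any symmetric likelihoods of bounded variance. We also identify the exact leading term in each round (Theorem 1).

- For a rough Matérn objective, Gaussian noise, and queries of bounded conditional density, we find the exact exponents of the distortion needed for coverage (Theorems 2 and 3, Table I). Neither LOCBO's likelihood nor the true likelihood comes close (Corollary 1).

- For arbitrary queries, we give a median-zero noise under which LOCBO's posterior has vanishing coverage. We observe that one assumption of the utility certificate in [2] never holds for a GP with noise, and we prove that its conclusion fails in this example for every constant (Theorem 4).

**Table I.** Distortion of the likelihood in the setting of Theorem 2.

| Denoiser | Measure | Needed for coverage | LOCBO or true likelihood, in most rounds |
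|---|---|---|---|
| That of [1], [2] | width | $T^{\frac{2\nu-\nu_0}{2\nu+d}+o(1)}$ | $O(1)$ |
| Best GP-preserving kernel | KL divergence | $T^{\frac{2(\nu-\nu_0)}{2\nu+d}+o(1)}$ | $O(1)$ |

### D. Organization

Section II defines the problem, and Section III reviews LOCBO. Section IV presents the results, and Section V concludes. All proofs are in the Appendix.

## II. Problem Definition

In round $t$, an optimizer queries $\mathbf x_t\in\mathcal X=[0,1]^d$ and observes $y_t=f(\mathbf x_t)+\xi_t$. The data from the first $t$ rounds are denoted by $\mathcal D_t$. In probabilistic statements, $\xi_t$ is independent of $(f,\mathcal D_{t-1},\mathbf x_t)$.

We write $\varphi$ and $Q$ for the standard normal density and upper tail, and
$$\overline{\Pr}_T[E_t]=\frac1T\sum_{t=1}^T\Pr[E_t].$$
The constants $c,C>0$ may change between lines. They depend on the fixed parameters of each statement, and never on $t$ or $T$.

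### A. Gaussian Process

The surrogate is a zero-mean GP with noise variance $\sigma^2>0$ and a kernel $k$ satisfying $k(\mathbf x,\mathbf x)=1$. Its reproducing kernel Hilbert space (RKHS) on $\mathcal X$ is $\mathcal H$.

Let $\mu_t(\cdot)$ and $\sigma_t^2(\cdot)$ be the posterior mean and variance given $\mathcal D_{t-1}$. When the argument is omitted, it is $\mathbf x_t$. The GP posterior of $f(\mathbf x_t)$ and the GP likelihood of $y_t$ are
$$\pi_t^0=\mathcal N(\mu_t,\sigma_t^2),\qquad p_t=\mathcal N(\mu_t,\tilde\sigma_t^2),\qquad \tilde\sigma_t^2=\sigma_t^2+\sigma^2 .$$
We define the gain and the error
$$\rho_t=\sigma_t^2/\tilde\sigma_t^2,\qquad \Delta_t=|f(\mathbf x_t)-\mu_t| .$$
Note that $\sigma_t^2\le(1+\sigma^2)\rho_t$ and $1-\rho_t\ge\sigma^2/(1+\sigma^2)$.

The maximum information gain [14] is $\gamma_T=\sup\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$, where the supremum is over kernel matrices $\mathbf K$ of $T$ points. Along any query sequence the determinant equals $\prod_t(1-\rho_t)^{-1}$, so
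$$\sum_{t=1}^T\rho_t\le2\gamma_T. \tag{1}$$

Except in Lemma 1 and Theorem 1, $k$ is a Matérn kernel of smoothness $\nu>0$. We then set
$$m=\nu+d/2,\qquad h=T^{-1/(2\nu+d)} .$$
As shown in Appendix A,
$$\gamma_T\le CT h^{2\nu}. \tag{2}$$

### B. Calibration and Denoising

A *calibrator* replaces $p_t$ by a probability distribution $q_t$. It may use any information, including $f$. A *denoiser* is a Markov kernel $\mathsf K_t$ from observations to objective values, and it yields the posterior
$$\pi_t=\int\mathsf K_t(\cdot\mid y)\,q_t(\mathrm dy).$$

We call a denoiser *GP-preserving* if $q_t=p_t$ gives $\pi_t=\pi_t^0$. This says that the GP posterior is returned whenever the calibrator changes nothing.

Fix $\beta\in(0,1)$. The central credible interval of $\pi_t$ is
$$I_t=\{u:\ \pi_t((-\infty,u])\ge\beta/2\ \text{ and }\ \pi_t([u,\infty))\ge\beta/2\}.$$
A calibrated posterior should have $\overline{\Pr}_T[f(\mathbf x_t)\in I_t]\approx1-\beta$. We measure the distortion applied by the calibrator through the *width* and the *divergence*
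$$W_t=\min\{w\ge0:\ q_t(|y-\mu_t|>w)\le\beta/4\},\qquad D_t=\mathrm{KL}(q_t\|p_t).$$

## III. Prior Art: LOCBO

### A. Calibration of the Likelihood

Fix a target miscoverage $\alpha\in(0,1)$. LOCBO uses the threshold $\lambda_t=c_t+g_t(\mathbf x_t)$ and the set
$$\Gamma_t=\{y:\ 2Q(|y-\mu_t|/\tilde\sigma_t)\ge\lambda_t\}.$$
With $e_t=\alpha-\mathbb 1\{y_t\notin\Gamma_t\}$ and $g_1=0$, the updates are
$$c_{t+1}=c_t+\eta_te_t,\qquad g_{t+1}=(1-\lambda_{\rm reg}\eta_t)g_t+\eta_te_t\,k_g(\mathbf x_t,\cdot). \tag{3}$$
Here $k_g$ is a positive semidefinite kernel bounded by $\kappa$, $\lambda_{\rm reg}>0$, and $\eta_t=\eta_1t^{-1/2}<1/\lambda_{\rm reg}$.

For $\lambda_t\in(0,1)$, let $z_t=Q^{-1}(\lambda_t/2)$. Under LOCBO's likelihood $q_t$, the standardized observation $u=(y-\mu_t)/\tilde\sigma_t$ has density
$$\frac{1-\alpha}{2z_t}\,\mathbb 1\{|u|\le z_t\}+\frac{\alpha\,\varphi(u)}{\lambda_t}\,\mathbb 1\{|u|>z_t\}. \tag{4}$$
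For $\lambda_t\notin(0,1)$ this formula does not define a density. Corollary 1 and Theorem 4 allow any choice of $q_t$ in those rounds.

### B. Denoising and Guarantees

CBO and LOCBO use the *Bayes denoiser*, for which $\mathsf K_t(\cdot\mid y)$ is the GP posterior given $\mathcal D_{t-1}\cup\{(\mathbf x_t,y)\}$. This is an instance of Jeffrey's rule [15], and it is GP-preserving. The acquisition value $a_t$ is the expectation of a utility $u$ under $\pi_t$.

Let $b_\xi$ be a lower bound on both $\Pr[\xi_t\ge0]$ and $\Pr[\xi_t\le0]$. Lemma 2 of [2] bounds $\overline{\Pr}_T[f(\mathbf x_t)\notin\Gamma_t]$ by $(\alpha+\kappa+O(T^{-1/2}))/b_\xi$. For a nondecreasing utility $u\le0$, Theorem 1 of [2] states that
$$\overline{\Pr}_T\Big[u(f(\mathbf x_t))\ge\frac{2a_t}{\alpha\epsilon}\Big]\ge1-\frac{\alpha+\kappa+O(T^{-1/2})}{b_\xi}. \tag{5}$$
It relies on Assumption 4 of [2], which requires $\mathsf K_t((-\infty,y]\mid y)\ge\epsilon>0$ for all data and all $y$.

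## IV. Limits of Calibration Followed by Denoising

### A. Overview

By the GP update formula, the Bayes-denoised posterior $\pi_t$ is the law of
$$F_t=\mu_t+\rho_t(Y_t-\mu_t)+\sigma_t\sqrt{1-\rho_t}\,Z, \tag{6}$$
where $Y_t\sim q_t$ and $Z\sim\mathcal N(0,1)$ are independent. Whatever the calibrator has learned thus enters with the weight $\rho_t$ of a single observation. By (1) and (2), this weight is small in most rounds. The next lemma records what it takes to overcome it.

**Lemma 1 (Cost of covering the objective).** *Suppose that $f(\mathbf x_t)\in I_t$.*

*(a) For the Bayes denoiser, $\Delta_t\le2\rho_tW_t$ or $\Delta_t^2\le16\sigma_t^2/\beta$.*

*(b) For any GP-preserving denoiser, $\Delta_t^2\le4\sigma_t^2(D_t+\log2)/\beta$.*

### B. Cumulative Effect of Calibration

Our first theorem is deterministic, and it makes no assumption on the objective or the noise.

**Theorem 1.** *Fix any kernel $k$ and any data sequence. Use the Bayes denoiser, and let each $q_t$ be symmetric about $\mu_t$. Set $U_t=(Y_t-\mu_t)/\tilde\sigma_t$, $v_t=\mathbb EU_t^2$ and $r_t=\sigma_t^2/\sigma^2$.*

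*(a) If $v_t\le v$ for all $t\le T$, then*
$$\sum_{t=1}^T\mathrm{TV}(\pi_t,\pi_t^0)\le\tfrac12(1+\sigma^{-2})(1+v)\,\gamma_T .$$

*(b) If $\mathbb EU_t^4<\infty$, then*
$$\Big|\mathrm{TV}(\pi_t,\pi_t^0)-\varphi(1)\,|v_t-1|\,r_t\Big|\le\tfrac19(3+\mathbb EU_t^4)\,r_t^2 .$$

*(c) If $\chi^2(q_t\|p_t)\le B$ for all $t$, then*
$$\sum_{t=1}^\infty\chi^2(\pi_t\|\pi_t^0)\le4B\sum_{n=1}^\infty(\gamma_n/n)^2 .$$
*When the right side is finite, as it is for Matérn kernels with $2\nu>d$, the measures $\bigotimes_t\pi_t$ and $\bigotimes_t\pi_t^0$ are mutually absolutely continuous.*

The likelihood (4) has $v_t\le2+2\log(1/\lambda_t)$, as shown in Appendix C. If its thresholds lie in $[T^{-A},1)$ for a fixed $A$, then LOCBO moves the posteriors at its queries by $O(\gamma_T\log T)$ in total.

Part (c) applies when the thresholds are clipped to a compact subinterval of $(0,1)$. For the Matérn-5/2 kernel of [2] and $d\le4$, one posterior sample from every round of an infinite run then cannot reveal with certainty whether $\pi_t$ or $\pi_t^0$ was being sampled.

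### C. Sharp Thresholds under Prior Misspecification

We now study the mismatch in smoothness that motivates [2].

**Assumption 1 (Rough objective, correct noise).** The objective $f$ is a zero-mean stationary GP on $\mathbb R^d$ with a Matérn kernel of smoothness $\nu_0\in(0,\nu)$. The noise is $\xi_t\sim\mathcal N(0,\sigma^2)$.

**Assumption 2 (Bounded query density).** Given $f$ and $\mathcal D_{t-1}$, the query $\mathbf x_t$ has a density bounded by a constant $M$.

Assumption 2 is the smoothed adaptive model of [16]. It holds for any acquisition function maximized over $M$ fresh uniform candidates, a device that [2] applies to blocks of coordinates with $M=100$. Some restriction is needed, since a GP with the correct noise model is asymptotically calibrated if only one point is ever queried.

**Lemma 2 (Error and variance of the surrogate).** *Under Assumptions 1 and 2, the following hold.*

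*(i) $\frac1T\sum_{t\le T}\mathbb E\Delta_t^2\le Ch^{2\nu_0}$.*

*(ii) $\mathbb E[\sigma_t^{-2}]\le Ch^{-2\nu}$ for every $t\le T$.*

*(iii) For every $\eta>0$ there are $c,C>0$ such that $\Pr[\Delta_t\le h^{\nu_0+\eta}]\le CT^{-c}$ for every $t\le T$.*

The error is therefore about $h^{\nu_0}$, while the reported standard deviation is about $h^\nu$. Part (iii) is the main step. With adaptive queries the error need not be Gaussian, so we show that *no* function of comparable RKHS norm is that close to $f$ on a set of appreciable volume.

Define
$$\theta_W=\frac{2\nu-\nu_0}{2\nu+d},\qquad\theta_D=\frac{2(\nu-\nu_0)}{2\nu+d}.$$

**Theorem 2 (Lower bounds).** *Let Assumptions 1 and 2 hold. The following bounds hold for every calibrator, with constants that do not depend on the calibrator, the denoiser or the query rule.*

*(a) For the Bayes denoiser and $0<\theta<\theta_W$,*
$$\overline{\Pr}_T\big[f(\mathbf x_t)\in I_t\ \text{ and }\ W_t\le T^\theta\big]\le CT^{-c}.$$

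*(b) For every GP-preserving denoiser and $0<\theta<\theta_D$,*
$$\overline{\Pr}_T\big[f(\mathbf x_t)\in I_t\ \text{ and }\ D_t\le T^\theta\big]\le CT^{-c}.$$

Apart from a vanishing fraction of rounds, the posterior covers $f$ only when the likelihood is polynomially distorted. Appendix E shows that Theorem 2 also holds if the length scale and noise variance are refitted in every round within a compact subset of $(0,\infty)^2$.

**Theorem 3 (The exponents are optimal).** *Let Assumptions 1 and 2 hold.*

*(a) For $\theta>\theta_W$, the Bayes denoiser and a suitable calibrator with $W_t\le T^\theta$ achieve $\overline{\Pr}_T[f(\mathbf x_t)\notin I_t]\le CT^{-c}$.*

*(b) For $\theta>\theta_D$, a suitable GP-preserving denoiser and calibrator with $D_t\le T^\theta$ achieve the same bound.*

### D. Consequences for LOCBO

To apply Theorem 2 without clipping the thresholds, we must control the recursion (3).

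**Lemma 3 (Stability of the threshold).** *Let $G$ be a distribution with a positive density on $\mathbb R$. Define $\lambda^*\in(0,1)$ by $G(\{u:2Q(|u|)<\lambda^*\})=\alpha$. Let $G_t$ be the law of $(y_t-\mu_t)/\tilde\sigma_t$ given $(f,\mathcal D_{t-1},\mathbf x_t)$. For every closed interval $J\subset(0,1)$ containing $\lambda^*$ in its interior,*
$$\overline{\Pr}_T[\lambda_t\notin J]\le C\Big(T^{-1/2}+\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{TV}(G_t,G)\Big).$$

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let $q_t$ be either LOCBO's likelihood or the true likelihood $\mathcal N(f(\mathbf x_t),\sigma^2)$. For every GP-preserving denoiser and every $\beta\in(0,1)$,*
$$\overline{\Pr}_T[f(\mathbf x_t)\in I_t]\le CT^{-c}.$$

The reason is that typically $\sigma_t\ll\Delta_t\ll\sigma$. The error is large on the scale of the posterior and negligible on the scale of the observation. Accordingly, Lemma 3 applies with $\lambda^*=\alpha$, and LOCBO's threshold settles at its nominal value.

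The problem itself is not hard to calibrate. If the queries depend on $f$ only through the data, a GP with the correct kernel has exact coverage and vanishing average width.

### E. Arbitrary Queries and the Utility Certificate

By (6), the Bayes denoiser satisfies
$$\mathsf K_t((-\infty,y]\mid y)=Q\big(\sqrt{1-\rho_t}\,(\mu_t-y)/\sigma_t\big).$$
This tends to zero as $y\to-\infty$. Hence Assumption 4 of [2] holds for no $\epsilon>0$ when $\sigma^2>0$.

One might still hope to derive (5) from a weaker assumption. The next example excludes this, and it also dispenses with Assumption 2.

**Theorem 4.** *Let $f\in\mathcal H$. Let $\xi_t$ be standard Gumbel noise shifted to have median zero, so that $b_\xi=1/2$ and its mean is $m_\xi\approx0.21$. For every query rule, LOCBO's posterior satisfies*
$$\overline{\Pr}_T[f(\mathbf x_t)\in I_t]\le Ch^\nu .$$
*Moreover, take $f=0$ and $u(v)=-\min\{1,(m_\xi/2-v)_+\}$. Then, with $C$ independent of $\epsilon>0$,*
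$$\overline{\Pr}_T\Big[u(f(\mathbf x_t))\ge\frac{2a_t}{\alpha\epsilon}\Big]\le C\big(h^\nu+h^{2\nu}/\epsilon\big).$$

This noise and this utility meet the corresponding assumptions of [2]. The left side of (5) nevertheless tends to zero for every fixed $\epsilon$, whereas its right side has a positive limit whenever $\alpha+\kappa<1/2$.

## V. Conclusion

Bayes denoising gives the calibrated likelihood the weight of one observation. For a rough Matérn objective and queries of bounded density, we have found the exact polynomial distortion needed to restore coverage, both for this denoiser and for the best GP-preserving one. Making the likelihood more accurate cannot supply that distortion.

These are long-run statements about the posterior at the queried points. They leave intact the coverage guarantees for $\Gamma_t$ in [2], and they are compatible with the gains reported there at short horizons. They are not regret lower bounds.

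The results leave room for methods that alter the weight of all past observations, as tempering does, and for denoisers that depend nonlinearly on the likelihood. Determining how much coverage such denoisers can recover from conformal feedback is an open problem.

## References

[1] S. Stanton, W. Maddox, and A. G. Wilson, "Bayesian optimization with conformal prediction sets," *AISTATS*, 2023.

[2] D. Kim, M. Zecchin, S. Park, J. Kang, and O. Simeone, "Robust Bayesian optimization via localized online conformal prediction," arXiv:2411.17387, 2024.

[3] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," *NeurIPS*, 2021.

[4] S. Deshpande, C. Marx, and V. Kuleshov, "Online calibrated and conformal prediction improves Bayesian optimization," *AISTATS*, 2024.

[5] M. Zecchin and O. Simeone, "Localized adaptive risk control," *NeurIPS*, 2024.

[6] J. Liang, Z. Ren, and Y. Chen, "Optimal training-conditional regret for online conformal prediction," arXiv:2602.16537, 2026.

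[7] Y. Gui, R. F. Barber, and C. Ma, "The cost of enforcing long-run coverage: a phase transition in online conformal prediction," arXiv:2611.21542, 2026.

[8] I. Bogunovic and A. Krause, "Misspecified Gaussian process bandit optimization," *NeurIPS*, 2021.

[9] J. Li and H. Luo, "Robust Bayesian optimization via tempered posteriors," arXiv:2601.07094, 2026.

[10] D. Medarametla and E. Candès, "Distribution-free conditional median inference," arXiv:2102.07967, 2021.

[11] B. Knapik, A. van der Vaart, and H. van Zanten, "Bayesian inverse problems with Gaussian priors," *Ann. Statist.*, 2011.

[12] Y. Yang, A. Bhattacharya, and D. Pati, "Frequentist coverage and sup-norm convergence rate in Gaussian process regression," arXiv:1708.04753, 2017.

[13] W. Wang and B.-Y. Jing, "Gaussian process regression: Optimality, robustness, and relationship with kernel ridge regression," *J. Mach. Learn. Res.*, 2022.

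[14] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[15] P. Diaconis and S. Zabell, "Updating subjective probability," *J. Amer. Statist. Assoc.*, 1982.

[16] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," *FOCS*, 2021.

[17] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.

[18] D. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge Univ. Press, 1996.

[19] S. Vakili, K. Khezeli, and V. Picheny, "On information gain and regret bounds in Gaussian process bandits," *AISTATS*, 2021.

[20] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," *Theoret. Comput. Sci.*, 2013.

[21] S. Kakutani, "On equivalence of infinite product measures," *Ann. Math.*, 1948.

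## Appendix

### A. Auxiliary Facts

*Sobolev spaces.* The Matérn-$\nu$ spectral density is within constant factors of $(1+\|\omega\|^2)^{-m}$. Consequently $\mathcal H$ is the restriction of $H^m(\mathbb R^d)$ to $\mathcal X$, with an equivalent norm [17, Ch. 10]. Since $m>d/2$, for $0<\delta\le R$ the ball of radius $R$ in $\mathcal H$ has a sup-norm $\delta$-net $\mathcal G$ satisfying [18, Sec. 3.3]
$$\log|\mathcal G|\le C(R/\delta)^{d/m}. \tag{7}$$

*Bumps.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-1,1)^d$ and equals one on $[-\frac12,\frac12]^d$. If $w\le1$ and the summands below have disjoint supports, then for every $r\ge0$,
$$\Big\|\sum_ia_i\,\psi\big((\cdot-\mathbf z_i)/w\big)\Big\|_{H^r}^2\le Cw^{d-2r}\sum_ia_i^2. \tag{8}$$
For integer $r$ this follows by scaling. The other orders follow by Hölder's inequality in the Fourier domain.

*Proof of (2).* Up to logarithms, this bound appears in [19]; we include a direct argument. Extending a function in $\mathcal H$, multiplying by a cutoff, and periodizing gives a 2-periodic extension whose Sobolev norm is at most $C$ times the original norm. By duality,
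$$\mathbf K\preceq C\sum_{j\in\mathbb Z^d}(1+\|j\|^2)^{-m}\,\mathbf v_j\mathbf v_j^*,\qquad \mathbf v_j=(e^{\mathrm i\pi j\cdot\mathbf x_t})_{t\le T}.$$
The map $\mathbf A\mapsto\log\det(\mathbf I+\mathbf A)$ is monotone and subadditive on positive semidefinite matrices. Hence
$$2\gamma_T\le\sum_j\log\big(1+CT(1+\|j\|^2)^{-m}\big)\le CT^{d/(2m)}=CTh^{2\nu},$$
where we compared the sum with the finite integral $\int\log(1+\|\omega\|^{-2m})\,\mathrm d\omega$ after rescaling.

*Ridge regression.* The posterior variance has the representation
$$\sigma_t^2(\mathbf x)=\min_{\mathbf w}\Big\{\Big\|k(\mathbf x,\cdot)-\sum_{i<t}w_ik(\mathbf x_i,\cdot)\Big\|_{\mathcal H}^2+\sigma^2\|\mathbf w\|^2\Big\}. \tag{9}$$
For any responses $\mathbf y\in\mathbb R^n$, we have the identity [20]
$$\sum_{t\le n}(1-\rho_t)(y_t-\mu_t)^2=\sigma^2\mathbf y^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y=\min_{g\in\mathcal H}\Big\{\sum_{t\le n}(y_t-g(\mathbf x_t))^2+\sigma^2\|g\|_{\mathcal H}^2\Big\}, \tag{10}$$
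and the minimizer is $\mu_{n+1}(\cdot)$.

Suppose that $y_t=\bar f(\mathbf x_t)+\zeta_t$, where $\zeta_t$ has mean zero and variance $\tau^2$ and is independent of $(\bar f,\mathcal D_{t-1},\mathbf x_t)$. Let $g\in\mathcal H$ be determined by $\bar f$. When we insert $g$ in (10) and take expectations, the cross terms vanish. Using (1), we obtain
$$\mathbb E\sum_{t\le T}(1-\rho_t)(\bar f(\mathbf x_t)-\mu_t)^2\le2\tau^2\gamma_T+\mathbb E\Big[\sum_{t\le T}(\bar f-g)(\mathbf x_t)^2+\sigma^2\|g\|_{\mathcal H}^2\Big]. \tag{11}$$

### B. Proof of Lemma 1

We may assume $\Delta_t>0$. Let $A$ be the closed half-line that starts at $f(\mathbf x_t)$ and points away from $\mu_t$. Coverage implies $\pi_t(A)\ge\beta/2$.

(a) If both inequalities fail, then (6) and Chebyshev's inequality give
$$\pi_t(A)\le q_t(|y-\mu_t|>W_t)+\Pr[\sigma_t|Z|\ge\Delta_t/2]\le\frac\beta4+\frac{4\sigma_t^2}{\Delta_t^2}<\frac\beta2 ,$$
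which is a contradiction.

(b) We have $\pi_t^0(A)\le e^{-\Delta_t^2/(2\sigma_t^2)}$. Apply the data processing inequality to $\mathsf K_t$ and then to the indicator of $A$. This gives
$$D_t\ge\pi_t(A)\log\frac1{\pi_t^0(A)}-\log2\ge\frac{\beta\Delta_t^2}{4\sigma_t^2}-\log2 .\qquad\blacksquare$$

### C. Proof of Theorem 1

By (6), one affine map sends $\pi_t$ to the law of $\sqrt{r_t}\,U_t+Z$ and sends $\pi_t^0$ to the law of $\sqrt{r_t}\,U^0+Z$, where $U^0\sim\mathcal N(0,1)$. By symmetry, the first law has density
$$\tfrac12\,\mathbb E\big[\varphi(\cdot-\sqrt{r_t}\,U_t)+\varphi(\cdot+\sqrt{r_t}\,U_t)\big].$$

(a) We have $\|\varphi''\|_1=4\varphi(1)$. Taylor's formula with integral remainder therefore places this density within $2\varphi(1)r_tv_t$ of $\varphi$ in $L^1$. The same holds for $U^0$, with $v_t$ replaced by one. Thus
$$\mathrm{TV}(\pi_t,\pi_t^0)\le\varphi(1)(1+v_t)\,r_t .$$
Now use $r_t\le(1+\sigma^{-2})\rho_t$, inequality (1), and $2\varphi(1)<1/2$.

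(b) Expanding to fourth order, the density equals $\varphi+\frac12r_tv_t\varphi''+R_t$, where
$$\|R_t\|_1\le r_t^2\,\mathbb EU_t^4\,\|\varphi^{(4)}\|_1/24 .$$
The Cauchy–Schwarz inequality gives $\|\varphi^{(4)}\|_1\le\sqrt{24}$. Subtract the corresponding expansion for $U^0$, and use $2\sqrt{24}>9$.

(c) Expand the density of $U_t$ relative to $\varphi$ in orthonormal Hermite polynomials, as $1+\sum_{j\ge1}b_jH_j$. Symmetry gives $b_1=0$. By Mehler's formula, the variable
$$(F_t-\mu_t)/\sigma_t=\sqrt{\rho_t}\,U_t+\sqrt{1-\rho_t}\,Z$$
has relative density $1+\sum_j\rho_t^{j/2}b_jH_j$. Hence $\chi^2(\pi_t\|\pi_t^0)\le B\rho_t^2$.

Deleting observations can only increase posterior variances, so the sum of any $n$ of the gains $\rho_t$ is at most $2\gamma_n$. The $n$-th largest gain in any finite horizon is therefore at most $2\gamma_n/n$, which proves the bound.

Finally, $\pi_t$ and $\pi_t^0$ have positive densities, and $\chi^2$ dominates the squared Hellinger distance. Kakutani's theorem [21] states that products of pairwise equivalent measures with summable squared Hellinger distances are equivalent. For Matérn kernels with $2\nu>d$, summability follows from (2). $\blacksquare$

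For the likelihood (4), direct integration gives
$$v_t=(1-\alpha)\frac{z_t^2}3+\alpha\Big(1+\frac{z_t\varphi(z_t)}{Q(z_t)}\Big)\le2+z_t^2\le2+2\log\frac1{\lambda_t}.$$
Here we used $z\varphi(z)/(1+z^2)\le Q(z)\le\frac12e^{-z^2/2}$.

### D. Proof of Lemma 2

**Step 1: a smooth approximation.** Use the spectral representation to write $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the frequencies $\|\omega\|\le1/h$. Then $\mathbb Ef_{\rm hi}(\mathbf x)^2\le Ch^{2\nu_0}$ for every $\mathbf x$. Assumption 2 gives
$$\mathbb Ef_{\rm hi}(\mathbf x_t)^2\le M\,\mathbb E\int_{\mathcal X}f_{\rm hi}^2\le Ch^{2\nu_0}.$$

Let $\chi$ be a smooth compactly supported function equal to one on $\mathcal X$. The expected squared modulus of the Fourier transform of $\chi f_{\rm lo}$ is proportional to the convolution of $|\hat\chi|^2$ with the spectral density of $f_{\rm lo}$. Since $1+\|\omega+\omega'\|^2\le2(1+\|\omega\|^2)(1+\|\omega'\|^2)$, it follows that
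$$\mathbb E\|f_{\rm lo}\|_{\mathcal H}^2\le C\,\mathbb E\|\chi f_{\rm lo}\|_{H^m}^2\le C\int_{\|\omega\|\le1/h}(1+\|\omega\|^2)^{m-\nu_0-d/2}\,\mathrm d\omega\le Ch^{2\nu_0-2m}.$$
As $T=h^{-2m}$, we obtain
$$\mathbb E\Big[\sum_{t\le T}f_{\rm hi}(\mathbf x_t)^2+\sigma^2\|f_{\rm lo}\|_{\mathcal H}^2\Big]\le CTh^{2\nu_0}. \tag{12}$$
Claim (i) follows from (11) with $g=f_{\rm lo}$, together with (2) and (12).

**Step 2: the variance.** By (9) and the Cauchy–Schwarz inequality, every $g\in\mathcal H$ satisfies
$$g(\mathbf x_t)^2\le\sigma_t^2\Big(\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{i<t}g(\mathbf x_i)^2\Big).$$
Take $g=\psi((\cdot-\mathbf x_t)/h)$. Then (8) gives
$$\sigma_t^{-2}\le Ch^{-2\nu}+\sigma^{-2}\,\#\{i<t:\ \|\mathbf x_i-\mathbf x_t\|_\infty<h\}.$$
By Assumption 2, the expected count is at most $MT(2h)^d=2^dMh^{-2\nu}$. This proves (ii).

**Step 3: the norm of the posterior mean.** By linearity, $\mu_t(\cdot)=\mu^f+\mu^\xi$, where $\mu^f$ is fitted to the values $f(\mathbf x_i)$ and $\mu^\xi$ to the noise vector $\boldsymbol\xi=(\xi_i)_{i<t}$. The function $\mu^f$ minimizes the ridge objective in (10) for noiseless responses. Comparing it with $f_{\rm lo}$ shows that $\sigma^2\|\mu^f\|_{\mathcal H}^2$ is at most the bracket in (12).

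For the noise part,
$$\sigma^2\|\mu^\xi\|_{\mathcal H}^2=\sigma^2\boldsymbol\xi^\top\mathbf K(\mathbf K+\sigma^2\mathbf I)^{-2}\boldsymbol\xi\le\|\boldsymbol\xi\|^2-\boldsymbol\xi^\top(\mathbf I+\mathbf K/\sigma^2)^{-1}\boldsymbol\xi. \tag{13}$$
By (10), the subtracted term equals $\sum_{i<t}(1-\rho_i)(\xi_i-\hat\xi_i)^2$, where $\rho_i$ and the prediction $\hat\xi_i$ are determined before $\xi_i$ is drawn. Its expectation is at least $\sigma^2\,\mathbb E\sum_{i<t}(1-\rho_i)$. The expectation of (13) is thus at most $2\sigma^2\gamma_T$, and so
$$\mathbb E\|\mu_t(\cdot)\|_{\mathcal H}^2\le Ch^{2\nu_0-2m}\qquad(t\le T). \tag{14}$$

**Step 4: smooth functions rarely come close to $f$.** We claim that, for any finite nonrandom set $\mathcal G$ of continuous functions, any $\delta>0$ and any integer $n\ge1$,
$$\mathbb E\max_{g\in\mathcal G}\mathrm{vol}\{\mathbf x\in\mathcal X:\ |f(\mathbf x)-g(\mathbf x)|\le2\delta\}\le C\big(\delta n^{\nu_0}+n^{-d}\log|\mathcal G|\big). \tag{15}$$

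Partition $\mathcal X$ into cubes $S_i$ of side $1/n$ with centers $\mathbf z_i$. Group them into at most $2^d$ classes by the parities of their grid coordinates, and fix one class. Within it, the functions
$$\phi_i=c_0n^{-\nu_0}\,\psi(n(\cdot-\mathbf z_i))$$
have disjoint supports, and $\phi_i=c_0n^{-\nu_0}$ on $S_i$.

Let $k_0$ be the kernel of $f$. By (8) with $r=\nu_0+d/2$, we can choose $c_0>0$, independently of $n$, so that $\sum_ia_i\phi_i$ has norm at most $\|\mathbf a\|$ in the RKHS of $k_0$. For any finite linear combination $L$ of point evaluations, maximizing over $\|\mathbf a\|\le1$ gives $\sum_i(L\phi_i)^2\le\mathrm{Var}(Lf)$. Hence $k_0-\sum_i\phi_i\otimes\phi_i$ is a covariance kernel, and in distribution
$$f=f'+\sum_iZ_i\phi_i .$$
Here the $Z_i$ are independent standard normal variables, and $f'$ is a continuous GP independent of them.

Condition on $f'$, and define
$$X_i(g)=n^d\,\mathrm{vol}\{\mathbf x\in S_i:\ |f'(\mathbf x)+c_0n^{-\nu_0}Z_i-g(\mathbf x)|\le2\delta\}.$$
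For fixed $g$, these variables are independent and lie in $[0,1]$. The normal density is bounded, so Fubini's theorem gives $\mathbb EX_i(g)\le C\delta n^{\nu_0}$. By Jensen's inequality and the bound $e^x\le1+(e-1)x$ on $[0,1]$,
$$\mathbb E\max_{g\in\mathcal G}\sum_iX_i(g)\le\log\sum_{g\in\mathcal G}\prod_i\mathbb Ee^{X_i(g)}\le\log|\mathcal G|+Cn^d\delta n^{\nu_0}.$$
Multiplying by $n^{-d}$ and summing over the classes proves (15).

**Step 5: choice of scales.** Since $\nu_0<m$, we can choose $a\in(\eta/m,\eta/\nu_0)$, and then $\eta'>0$ with $(\eta+\eta')/m<a$. Set
$$\delta=h^{\nu_0+\eta},\qquad R=h^{\nu_0-m-\eta'},\qquad n=\lceil h^{-1-a}\rceil,$$
and let $\mathcal G$ be the net in (7).

By (14), $\Pr[\|\mu_t(\cdot)\|_{\mathcal H}>R]\le Ch^{2\eta'}$. Outside this event, the set $\{\mathbf x:|f(\mathbf x)-\mu_t(\mathbf x)|\le\delta\}$ is contained in one of the sets in (15). It is determined by $(f,\mathcal D_{t-1})$, so Assumption 2 applies and gives
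$$\Pr[\Delta_t\le\delta]\le C\big(h^{2\eta'}+h^{\eta-a\nu_0}+h^{d(a-(\eta+\eta')/m)}\big).$$
All three exponents are positive, which proves (iii). $\blacksquare$

### E. Proof of Theorem 2

Let $\delta=h^{\nu_0+\eta}$. By Lemma 2(iii), the rounds with $\Delta_t\le\delta$ contribute at most $CT^{-c}$. Consider a covered round with $\Delta_t>\delta$.

(a) If $W_t\le T^\theta$, Lemma 1(a) gives $\rho_t\ge c\min\{\delta T^{-\theta},\delta^2\}$. By (1) and (2), the fraction of such rounds is at most
$$Ch^{2\nu}\big(T^\theta\delta^{-1}+\delta^{-2}\big)=C\big(T^{\theta-\theta_W}h^{-\eta}+T^{-\theta_D}h^{-2\eta}\big).$$

(b) If $D_t\le T^\theta$, Lemma 1(b) gives $\rho_t\ge c\,\delta^2T^{-\theta}$. The fraction of such rounds is at most $CT^{\theta-\theta_D}h^{-2\eta}$.

In both cases, a sufficiently small $\eta$ completes the proof. $\blacksquare$

*Refitted hyperparameters.* Suppose that the length scale and the nominal noise variance are selected from $\mathcal D_{t-1}$ within a compact set. The resulting RKHS norms are uniformly equivalent. Therefore each selected kernel, divided by the selected noise variance, is dominated in the positive semidefinite order by $k/\sigma_0^2$, for one constant $\sigma_0>0$.

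By (9), $\rho_t$ is at most its value for the fixed model $(k,\sigma_0^2)$. The right side of (13) is monotone in $\mathbf K/\sigma^2$, so it is also at most its value for that model. The bounds $\sum_t\rho_t\le CTh^{2\nu}$ and (14) thus persist, and the rest of the proof is unchanged.

### F. Proof of Theorem 3

(a) Let $q_t$ be Gaussian with mean $\mu_t$ and standard deviation $T^\theta/Q^{-1}(\beta/8)$, so that $W_t=T^\theta$. By (6), $\pi_t$ is Gaussian with mean $\mu_t$ and standard deviation at least $c\rho_tT^\theta$. A miss therefore requires $\Delta_t/\rho_t\ge cT^\theta$.

Apply Markov's inequality to $\sqrt{\Delta_t/\rho_t}$, followed by the Cauchy–Schwarz inequality. The probability of a miss is at most
$$C\big(T^{-\theta}\,\mathbb E\Delta_t\;\mathbb E\rho_t^{-1}\big)^{1/2}.$$
Since $\rho_t^{-1}=1+\sigma^2\sigma_t^{-2}$, Lemma 2(i)–(ii) and Jensen's inequality bound the time average by
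$$C(T^{-\theta}h^{\nu_0-2\nu})^{1/2}=CT^{-(\theta-\theta_W)/2}.$$

(b) The deterministic denoiser $y\mapsto\mu_t+\sqrt{\rho_t}\,(y-\mu_t)$ is GP-preserving. Take $q_t=\mathcal N(\mu_t,T^\theta\tilde\sigma_t^2)$. Then $D_t\le T^\theta/2$ and $\pi_t=\mathcal N(\mu_t,T^\theta\sigma_t^2)$.

The probability of a miss is at most $CT^{-\theta/2}\,\mathbb E[\Delta_t/\sigma_t]$. By the Cauchy–Schwarz inequality and Lemma 2(i)–(ii), its time average is at most $CT^{-(\theta-\theta_D)/2}$. $\blacksquare$

### G. Proof of Lemma 3

In this proof, $\|\cdot\|$ is the RKHS norm of $k_g$. Induction in (3) gives $\|g_t\|\le\sqrt\kappa/\lambda_{\rm reg}$, and hence $|g_t(\mathbf x)|\le\kappa/\lambda_{\rm reg}$.

If $c_t>1+\kappa/\lambda_{\rm reg}$, then $\Gamma_t$ is empty and $c_t$ decreases. If $c_t<-\kappa/\lambda_{\rm reg}$, then $\Gamma_t=\mathbb R$ and $c_t$ increases. Consequently $c_t$, $\lambda_t$ and
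$$V_t=(c_t-\lambda^*)^2+\|g_t\|^2$$
are bounded by constants.

Expanding the squares gives $V_{t+1}\le V_t+2\eta_te_t(\lambda_t-\lambda^*)+C\eta_t^2$. Divide by $2\eta_t$ and sum by parts, using that $1/\eta_t$ is increasing. This yields
$$-\sum_{t\le T}e_t(\lambda_t-\lambda^*)\le C\sqrt T .$$

Let $P(\lambda)=G(\{u:2Q(|u|)<\lambda\})$. The conditional mean of $-e_t$ differs from $P(\lambda_t)-\alpha$ by at most $\mathrm{TV}(G_t,G)$. Therefore
$$\sum_{t\le T}\mathbb E\big[(P(\lambda_t)-\alpha)(\lambda_t-\lambda^*)\big]\le C\sqrt T+C\sum_{t\le T}\mathbb E\,\mathrm{TV}(G_t,G).$$
The function $P$ is nondecreasing on $\mathbb R$ and strictly increasing on $[0,1]$. The product on the left is thus nonnegative, and it is bounded below by a positive constant when $\lambda_t\notin J$. $\blacksquare$

### H. Proof of Corollary 1

Suppose that $U$ has a smooth density $p$ with $\int(1+|u|)\,|p'(u)|\,\mathrm du<\infty$. Differentiating in the location and scale parameters gives
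$$\mathrm{TV}\big(\mathrm{law}(a+bU),\mathrm{law}(U)\big)\le C(|a|+|\log b|)\qquad(b>0). \tag{16}$$

Take $G=\mathcal N(0,1)$ and $b=\sqrt{1-\rho_t}$. Then $\mathrm{TV}(G_t,G)\le C(\Delta_t+\rho_t)$. For a fixed interval $J$ as in Lemma 3, that lemma and Lemma 2(i) give $\overline{\Pr}_T[\lambda_t\notin J]\le Ch^{\nu_0}$. For $\lambda_t\in J$, the ratio of (4) to $\varphi$ is bounded by a constant, and hence so is $D_t$. Theorem 2(b) with $\theta=\theta_D/2$ proves the claim for LOCBO.

For the true likelihood,
$$D_t\le\tfrac12\log(1+\sigma_t^2/\sigma^2)+\Delta_t^2/(2\sigma^2).$$
By (2) and Lemma 2(i), $\overline{\Pr}_T[D_t>1]\le Ch^{2\nu_0}$, and Theorem 2(b) applies again. $\blacksquare$

### I. Proof of Theorem 4

Constant functions belong to $\mathcal H$, so $\bar f=f+m_\xi\in\mathcal H$. Applying (11) with $g=\bar f$ gives, for every query rule,
$$\frac1T\sum_{t\le T}\mathbb E(\bar f(\mathbf x_t)-\mu_t)^2\le Ch^{2\nu}. \tag{17}$$

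Let $G$ be the law of $(\xi_t-m_\xi)/\sigma$. The Gumbel density is positive and satisfies the hypothesis of (16), so
$$\mathrm{TV}(G_t,G)\le C\big(|\bar f(\mathbf x_t)-\mu_t|+\rho_t\big).$$
Fix $J$ as in Lemma 3. Call a round *typical* if $\lambda_t\in J$ and $|\bar f(\mathbf x_t)-\mu_t|\le m_\xi/4$. By Lemma 3 and (17), the expected fraction of other rounds is at most $Ch^\nu$.

In a typical round, $D_t\le C$ and $\Delta_t\ge3m_\xi/4$. By Lemma 1(b), coverage then requires $\rho_t\ge c$. By (1) and (2), this holds in at most $CTh^{2\nu}$ rounds, which proves the first claim.

Now let $f=0$. In a typical round, $\mu_t\ge3m_\xi/4$ and $v_t\le C$. By (6) and Chebyshev's inequality,
$$|a_t|\le\pi_t((-\infty,m_\xi/2))\le\frac{16\,\sigma_t^2(\rho_tv_t+1-\rho_t)}{m_\xi^2}\le C\rho_t .$$
Since $u(0)=-m_\xi/2$ and $a_t\le0$, the inequality $u(0)\ge2a_t/(\alpha\epsilon)$ requires $|a_t|\ge\alpha\epsilon m_\xi/4$. It therefore requires $\rho_t\ge c\epsilon$, which by (1) and (2) holds in at most $CTh^{2\nu}/\epsilon$ rounds. $\blacksquare$
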